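# Hints and Movement Costs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhaskara, Cutkosky, Kumar, and Purohit (AISTATS 2021) determined, up to logarithmic factors, how much weak hints help in online linear optimization when each move costs $\gamma\|x_{t+1}-x_t\|^{1+\epsilon}$. We give a short, self-contained proof of their regret bounds, with and without length hints, when the quality of the hints is unknown. The learner adds a multiple of the hint to the sum of past costs and normalizes, and the analysis rests on two telescoping sums. The algorithm is deterministic. Its bound loses no logarithmic factor on the terms for bad hints or for movement, and the movement term is optimal up to a constant depending on $\epsilon$.

## 1 Introduction

In online linear optimization (OLO), a learner repeatedly picks a point $x_t$ in the unit ball and then pays $\langle c_t,x_t\rangle$ for an adversarial cost vector $c_t$. Its worst-case regret against the best fixed point after $T$ steps is of order $\sqrt T$. Building on Hazan and Megiddo [10], Dekel et al. [9] showed that logarithmic regret is possible if each cost is preceded by a weakly correlated *hint*. Bhaskara et al. [3, 4] made this guarantee robust to $B$ bad hints.

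**Movement costs.** Following a hint requires moving, so it is natural to charge the learner $\gamma\|x_{t+1}-x_t\|^{1+\epsilon}$ per step. The main result of Bhaskara, Cutkosky, Kumar, and Purohit [5, Theorems 3.8 and 3.9] is that hints remain useful in this model. Directional hints give regret $\tilde O(\sqrt B+T^{1/(2+\epsilon)})$. Hints that also estimate the length of the cost give $\tilde O(\sqrt B+T^{(1-\min(1,\epsilon))/2})$. The learner need not know how good the hints are.

The only earlier proof we know is theirs. An outer learner converts hints into strongly convex surrogate losses. An inner learner runs Follow the Regularized Leader (FTRL) on these losses, and is analyzed through the regret and stability theorems of [12]. Then $O(\log T)$ copies of this pair are merged by a modification of the randomized combiner of [4].

**Our results.** We prove both bounds with a single deterministic algorithm that takes $O(d)$ time per step in dimension $d$ (Theorem 3.5). Suppressing the dependence on $\gamma$, $\epsilon$, and the thresholds that define a good hint, its regret is

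$$O\big(\log T+\sqrt B+T^{\frac1{2+\epsilon}}\big)\qquad\text{and}\qquad O\big(\log T+\sqrt B+T^{\frac{1-\min(1,\epsilon)}2}\big)$$

in the two settings. The proof needs no strong convexity, no FTRL theorem, and no combiner.

The idea is to play a negative multiple of $S_{t-1}+\theta h_t$, where $S_{t-1}$ is the sum of past costs, $h_t$ is the hint, and $\theta$ is a scalar. Expanding a square gives

$$2\langle c_t,S_{t-1}+\theta h_t\rangle=\big(\|S_t\|^2-\|S_{t-1}\|^2\big)+\big(2\theta\langle c_t,h_t\rangle-\|c_t\|^2\big).\tag{1}$$

After normalization, the first bracket sums to nearly $\|S_T\|$, the gain of the best fixed point. The second is a surplus when the hint is good and $\theta$ is large enough, and we spend this surplus on movement. What remains is to learn one number.

We also extend the lower bounds of [5] to weak hints (Theorem 4.1). This shows that the dependence on the correlation threshold printed in [5, Theorem 3.9] cannot hold uniformly when that threshold shrinks polynomially with $T$. Section 3.4 gives the exact comparison.

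**Earlier ideas.** Adding a prediction to the sum of past costs is the optimism of Rakhlin and Sridharan [13]. Normalizing that sum is Follow the Leader on the ball, studied in [11], and smoothing the norm into a potential is standard [1]. Cutkosky [8] learns a multiplier for the hint in the unconstrained setting, and [4] learns a mixture of hints through a hinge loss. Our update for $\theta$ moves a distance proportional to the current loss, an idea from the memoryless algorithm of Bansal et al. [2] and from Online Balanced Descent [7]. The restarts are the usual doubling trick, also used in [4]. Another route to logarithmic regret with hints, without movement costs, appears in [6].

## 2 Preliminaries

Fix $\gamma,\epsilon\ge0$ and $T\ge2$, and write
$$p=1+\epsilon,\qquad q=\min(p,2).$$
At step $t$ the learner receives a hint $h_t$, plays $x_t$, and then sees $c_t$. All three lie in the Euclidean unit ball of $\mathbb R^d$. The regret is

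$$\mathrm{Reg}=\sup_{\|u\|\le1}\sum_{t=1}^T\langle c_t,x_t-u\rangle+\gamma\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|^p .$$

Let $\alpha\in(0,1]$ and $\beta>0$ be thresholds, used only in the analysis. For each of the two settings of [5], we define the good steps and a quantity $D$ that will measure the price of movement.

* *Without length hints*, $h_t$ is a unit vector $d_t$. Step $t$ is *good* if $\langle c_t,h_t\rangle\ge\alpha\|c_t\|^2$. We set
$$D=(\gamma T/\alpha^p)^{1/(p+1)}.$$
* *With length hints*, $h_t=\lambda_td_t$ for some $\lambda_t\in[0,1]$. Step $t$ is *good* if $\langle c_t,h_t\rangle\ge\alpha\|c_t\|^2$ and $\|h_t\|^2\le\beta\|c_t\|^2$. We set
$$D=\gamma(\beta/\alpha^2)^{q/2}\,T^{1-q/2}.$$

The other steps are *bad*, and $B$ denotes their number.

## 3 Algorithm

Let $\ell=\log(1+T)$, $\Gamma=6^p\gamma$, and $G=2+p\Gamma$. The algorithm runs in phases, each with a regret budget $R\ge G+\ell$. For the current budget, define

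$$\Theta=R/\ell\in[1,R],\qquad M(s)=\max\{R,\ s+\Theta\},$$

$$g_t(\theta)=\|c_t\|^2-2\theta\langle c_t,h_t\rangle+\Gamma R^{-\epsilon}\big(\|c_t\|^p+\|\theta h_t\|^p\big),\qquad f_t=\max\{g_t,0\}.$$

Thus $g_t$ is a charge for movement minus the surplus in (1), and $f_t$ is the amount left unpaid.

> **Algorithm 1**
>
> Initialize $R\leftarrow G+\ell$ and $(S,\theta,F)\leftarrow(0,0,0)$. For $t=1,\dots,T$:
>
> 1. Receive $h_t$, play $x_t=-\dfrac{S+\theta h_t}{M(\|S\|)}$, and receive $c_t$.
> 2. Set $S\leftarrow S+c_t$ and $F\leftarrow F+f_t(\theta)$.
> 3. Set $\theta\leftarrow\theta-\operatorname{sign}(g_t'(\theta))\,\dfrac{f_t(\theta)}{2G}$, clipped to $[0,\Theta]$.
> 4. If $F>10R^2$, start a new phase: $R\leftarrow2R$ and $(S,\theta,F)\leftarrow(0,0,0)$.

The point $x_t$ is feasible because $\|S+\theta h_t\|\le\|S\|+\Theta$.

In Sections 3.1–3.3 we fix a phase and number its steps $1,\dots,n$, where $n\le T$. We write $S_t=c_1+\dots+c_t$ and $M_t=M(\|S_{t-1}\|)$, and let $\theta_t$ be the scalar used in $x_t$.

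### 3.1 Basic properties

We first bound the regret of a phase by its unpaid amounts. This holds for arbitrary hints.

**Lemma 3.1.** *For every $\|u\|\le1$,*
$$\sum_{t=1}^n\langle c_t,x_t-u\rangle+\gamma\sum_{t=1}^{n-1}\|x_{t+1}-x_t\|^p\le\frac{3R}2+\frac1{2R}\sum_{t=1}^nf_t(\theta_t).$$

*Proof.* Let $\Phi(s)=\int_0^s\frac{v}{M(v)}\,dv$. As a function of $s^2$, it has the nonincreasing derivative $1/(2M(s))$, so it is concave in $s^2$. Together with (1), this gives

$$\Phi(\|S_t\|)-\Phi(\|S_{t-1}\|)\le\frac{\|S_t\|^2-\|S_{t-1}\|^2}{2M_t}=-\langle c_t,x_t\rangle+\frac{\|c_t\|^2-2\theta_t\langle c_t,h_t\rangle}{2M_t}.$$

For $0\le s\le T$, since $\Theta\ge1$,

$$s-\Phi(s)=\int_0^s\max\Big\{1-\frac vR,\ \frac{\Theta}{v+\Theta}\Big\}\,dv\le\frac R2+\Theta\log(1+T)=\frac{3R}2.$$

Summing over $t$ and using $-\langle S_n,u\rangle\le\|S_n\|\le T$, we obtain

$$\sum_{t=1}^n\langle c_t,x_t-u\rangle\le\frac{3R}2+\sum_{t=1}^n\frac{\|c_t\|^2-2\theta_t\langle c_t,h_t\rangle}{2M_t}.\tag{2}$$

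For the movement, let $y_t=S_{t-1}/M_t$. Then
$$M_t(y_{t+1}-y_t)=c_t+(M_t-M_{t+1})y_{t+1}.$$
The right side has norm at most $2\|c_t\|$, because $M$ is 1-Lipschitz and $\|y_{t+1}\|\le1$. Hence

$$\|x_{t+1}-x_t\|\le\frac{2\|c_t\|}{M_t}+\frac{\|\theta_th_t\|}{M_t}+\frac{\|\theta_{t+1}h_{t+1}\|}{M_{t+1}}.$$

Using $(a+b+c)^p\le3^\epsilon(a^p+b^p+c^p)$ and $M_t\ge R$,

$$\gamma\sum_{t=1}^{n-1}\|x_{t+1}-x_t\|^p\le3^\epsilon\gamma\sum_{t=1}^n\frac{2^p\|c_t\|^p+2\|\theta_th_t\|^p}{M_t^p}\le\sum_{t=1}^n\frac{\Gamma R^{-\epsilon}(\|c_t\|^p+\|\theta_th_t\|^p)}{2M_t}.$$

Add this to (2). The resulting summands are $g_t(\theta_t)/(2M_t)\le f_t(\theta_t)/(2R)$. ∎

On $[0,\Theta]$, the function $g_t$ is convex and $|g_t'(\theta)|\le2+p\Gamma(\theta/R)^\epsilon\le G$. Also, $g_t(0)\le1+\Gamma\le G$. So $f_t$ is $G$-Lipschitz on this interval, and

$$f_t(\theta)\le G(1+\theta).\tag{3}$$

Next we show that the scalars $\theta_t$ compete with every fixed scalar.

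**Lemma 3.2.** *For every $\theta^*\in[0,\Theta]$,*
$$\sum_{t=1}^nf_t(\theta_t)\le4\sum_{t=1}^nf_t(\theta^*)+2G\theta^*.$$

*Proof.* Let $\Delta_t=|\theta_t-\theta^*|$, with $\theta_{n+1}$ taken before any reset. Since $\Delta_1=\theta^*$, it suffices to show
$$f_t(\theta_t)\le4f_t(\theta^*)+2G(\Delta_t-\Delta_{t+1}).$$
Clipping cannot increase the distance to $\theta^*$, so the last term is always at least $-f_t(\theta_t)$. This settles the case $f_t(\theta^*)\ge f_t(\theta_t)/2$.

Otherwise $g_t(\theta^*)<g_t(\theta_t)$, so by convexity the update moves toward $\theta^*$. The Lipschitz bound gives $\Delta_t>f_t(\theta_t)/(2G)$, so the update does not overshoot. The last term then equals $f_t(\theta_t)$. ∎

We will take $\theta^*=1/\alpha$. On a good step, $\|c_t\|^2\le\langle c_t,h_t\rangle/\alpha$, and so $\|c_t\|\le\|h_t\|/\alpha$ by Cauchy–Schwarz. In either setting, a good step therefore satisfies

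$$g_t(1/\alpha)\le2\Gamma R\Big(\frac{\|h_t\|}{\alpha R}\Big)^p-\|c_t\|^2.\tag{4}$$

The two settings differ only in how we bound the right side.

### 3.2 Without length hints

Here we discard the negative term.

**Lemma 3.3.** *Without length hints, if $R\ge2\cdot6^pD$, then $f_t(1/\alpha)\le R^2/T$ on every good step.*

*Proof.* By (4) and the definition of $D$,
$$g_t(1/\alpha)\le\frac{2\Gamma R}{(\alpha R)^p}=2\cdot6^p\Big(\frac DR\Big)^{p+1}\frac{R^2}T\le\frac{R^2}T.\qquad∎$$

### 3.3 With length hints

Here the negative term pays for the movement unless $c_t$ is short.

**Lemma 3.4.** *With length hints, if $R\ge\max\{2\cdot6^pD,\ 1/\alpha\}$, then $f_t(1/\alpha)\le R^2/T$ on every good step.*

*Proof.* Since $\|h_t\|\le\alpha R$, we may lower the exponent in (4) from $p$ to $q$. Put $z=\sqrt T\|c_t\|/R$ and use $\|h_t\|\le\sqrt\beta\|c_t\|$ to get
$$g_t(1/\alpha)\le\frac{R^2}T\Big(\frac{2\cdot6^pD}R\,z^q-z^2\Big)\le\frac{R^2}T(z^q-z^2)\le\frac{R^2}T.$$
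The last step uses $z^q\le\max\{1,z^2\}$. ∎

### 3.4 Selecting the budget

It remains to check that the budget stops doubling once it is large enough.

**Theorem 3.5.** *In either setting, on every sequence of hints and costs, and simultaneously for all $\alpha\in(0,1]$ and $\beta>0$, Algorithm 1 satisfies*
$$\mathrm{Reg}=O\left(\gamma+\frac{\log T}\alpha+\sqrt{\frac{(1+\gamma)B}\alpha}+D\right).$$
*The implied constant depends only on $\epsilon$.*

*Proof.* Let
$$R^*=G+\ell/\alpha+\sqrt{2GB/\alpha}+2\cdot6^pD.$$
Consider a phase with $R\ge R^*$, so that $1/\alpha\le\Theta$. On bad steps, $f_t(1/\alpha)\le2G/\alpha$ by (3). On good steps, $f_t(1/\alpha)\le R^2/T$ by Lemma 3.3 or 3.4. Lemma 3.2 then gives
$$F\le4(2GB/\alpha+R^2)+2G/\alpha\le10R^2.$$
So this phase never triggers a restart. The first budget is at most $R^*$, hence the last is at most $2R^*$, and the budgets sum to at most $4R^*$.

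By (3), one step adds at most $2R^2$ to $F$, so every phase ends with $F\le12R^2$. By Lemma 3.1, it contributes at most $15R/2$ to the regret. The next phase starts at $x=0$, and moving there costs at most $\gamma\le R/2$. Each phase thus contributes at most $8R$, and $\mathrm{Reg}\le32R^*$. ∎

**Remark (comparison with [5]).** Write $L=(\log T)/\alpha$ and
$$E=(1+\gamma)\sqrt{BL}+\gamma L^{q/2}T^{1-q/2}+\gamma\log T.$$
Theorems 3.8 and 3.9 of [5] bound the expected regret by $O(\log\log T)$ times
$$(\gamma TL^p)^{1/(p+1)}+E\qquad\text{and}\qquad(1+\gamma\beta)L+E,$$
respectively. Comparing term by term, Theorem 3.5 gives the first expression when $L\le\gamma T$, and the second when $\log T\ge\beta/\alpha$. For any fixed $\gamma>0$, $\alpha$, and $\beta$, both conditions hold for all large $T$. So both theorems follow, for every $B$, without randomization or the factor $\log\log T$.

Three details of the printed statements need care.

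1. If $L>\gamma T$, the first expression is at least $\gamma T$. For fixed $\gamma>0$ that bound is trivial, so [5, Theorem 3.8] follows uniformly in $\alpha$. At $\gamma=B=0$ the expression vanishes. An additive term such as our $L$ is then necessary, by the $\Omega(1/\alpha)$ lower bound in [4].
2. The second expression is not a valid bound uniformly in $\alpha$, as Section 4 shows. It is deduced from [5, Theorem 3.7], whose movement term is
$$\gamma\big(\beta^{q^2/4}+\beta^{(q+2)/4}\big)\,\alpha^{-(q+2)/2}(\log T)^{q/2}\,T^{1-q/2}.$$
Our $D$ is at most this term for all $\alpha$, $\beta$, and $T\ge3$, since $q^2/4\le q/2\le(q+2)/4$.
3. We define good steps with length hints as in [5, Theorem 3.7]. Theorem 3.9 there prints $d_t$ in place of $\lambda_td_t$. This must be a misprint, since taking $\lambda_t=0$ would contradict the lower bound for directional hints.

**Remark (unknown horizon).** The algorithm uses $T$ only through $\ell$, and the bound $32R^*$ holds for any $\ell\ge\log(1+T)$. If $T$ is unknown, restart on epochs of lengths $2^{2^j}$, setting $\ell$ from the epoch length. There are $O(\log\log T)$ epochs, each has $\ell=O(\log T)$, and each restart costs at most $\gamma$. The bound grows by a factor $O(\log\log T)$, which is the factor already present in [5].

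## 4 Lower bounds

We now show that the term $D$ is necessary. The argument follows [5, Theorems 4.2 and 4.3], which treat perfect hints. As in [4], we weaken the hints by adding orthogonal noise to the costs.

**Theorem 4.1.** *Let $d\ge2$ and suppose $8^p\le D\le\sqrt T$. With length hints, suppose also that $\epsilon\le1$ and $\alpha^2\le\beta\le1$. Then every algorithm, possibly randomized, has expected regret at least $D/(4\cdot8^\epsilon)$ on some sequence with $B=0$.*

*Proof.* Let $\rho=D/8^\epsilon\in[8,\sqrt T]$. With independent uniform signs $\xi_t,\xi_t'$, set
$$d_t=\xi_te_1,\qquad c_t=z_t\big(a\,\xi_te_1+\sqrt{1-a^2}\,\xi_t'e_2\big).$$

* Without length hints, let $a=\alpha$, and let the $z_t$ be independent Bernoulli variables of mean $\rho^2/T$, independent of the signs.
* With length hints, let $a=\alpha/\sqrt\beta$, $z_t=\rho/\sqrt T$, and $\lambda_t=\sqrt\beta z_t$.

Every step is good, $\mathbb E c_t=0$, and $\|\mathbb E[c_t\mid h_t]\|=\mu$, where $\mu=a\,\mathbb Ez_t$.

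Put $m=\rho/(8T\mu)$. The inequality $\mu\le\gamma m^\epsilon$ rearranges to $8^\epsilon\rho^{p+1}\le D^{p+1}$ in the first setting and to $8^\epsilon\rho\le D$ in the second, so it holds in both. For $t\ge2$, let $\delta_t=\|x_t-x_{t-1}\|$. Since $\mathbb E\langle c_t,x_{t-1}\rangle=0$,
$$\mathbb E\big[\langle c_t,x_t\rangle+\gamma\delta_t^p\big]\ge\mathbb E\big[\gamma\delta_t^p-\mu\delta_t\big]\ge-\mu m=-\frac\rho{8T}.$$
The second inequality holds because $\gamma\delta^p\ge\mu\delta$ whenever $\delta\ge m$. The learner's expected total cost is therefore at least $-1-\rho/8$.

The best fixed point has cost $-X$, where $X=\|\sum_tc_t\|$. By independence, $\mathbb EX^2=\rho^2$ and $\mathbb EX^4\le\rho^2+3\rho^4\le4\rho^4$. Hölder's inequality gives
$$\mathbb EX\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac\rho2.$$
The expected regret is at least $3\rho/8-1\ge\rho/4$, and some sequence in the support attains this. ∎

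For example, take length hints with $\epsilon=\gamma=1$, $\beta=1/2$, and $\alpha=T^{-1/4}$. Then $D=\sqrt T/2$, and every algorithm has regret $\Omega(\sqrt T)$ with $B=0$. The expression printed in [5, Theorem 3.9] would be $\tilde O(T^{1/4})$ here. So its dependence on $\alpha$ must be corrected in this range, and Theorem 3.5 gives the right order.

## 5 Conclusions

Normalizing the sum of past costs plus a scaled hint reduces OLO with hints and movement costs to learning one scalar. This yields both upper bounds of [5] by one elementary argument, with an optimal movement term. At $\gamma=0$, the same proof gives regret $O((\log T)/\alpha+\sqrt{B/\alpha})$ for unknown $\alpha$. This saves a factor $\sqrt{\log T}$ on the bad-hint term of [4, Theorem 1].

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

[2] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *APPROX-RANDOM*, 2015.

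[3] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online learning with imperfect hints. In *ICML*, 2020.

[4] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online linear optimization with many hints. In *NeurIPS*, 2020.

[5] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Power of hints for online learning with movement costs. In *AISTATS*, 2021.

[6] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Logarithmic regret from sublinear hints. In *NeurIPS*, 2021.

[7] N. Chen, G. Goel, and A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. In *COLT*, 2018.

[8] A. Cutkosky. Combining online learning guarantees. In *COLT*, 2019.

[9] O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. In *NIPS*, 2017.

[10] E. Hazan and N. Megiddo. Online learning with prior knowledge. In *COLT*, 2007.

[11] R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *JMLR*, 18, 2017.

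[12] H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 18, 2017.

[13] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.
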